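\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\D}{\mathtt{D}}
\newcommand{\K}{\mathtt{K}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bet}{\boldsymbol{\eta}}

\begin{document}

\title[Remainder Formulas for Cubature Rules]
{Remainder Formulas for Cubature Rules in Unitary Jacobi Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary: 65D32; Secondary 15B52, 26B25, 41A80, 42C05}
\keywords{cubature rules, remainder formulas, random matrices, higher order convexity, Jacobi matrices}


\begin{abstract}
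The cubature rules of van Diejen and Emsiz integrate symmetric rational functions exactly against the unitary Jacobi densities of the orthogonal and compact symplectic groups. Under the hypotheses of their theorem, we extend it from polynomial numerators to all sufficiently smooth symmetric numerators by means of a remainder formula. The constants in the normalized remainder are bounded independently of the dimension and of the poles. For the Gaussian rules the remainder is a fixed multiple of one value of one unmixed partial derivative, as in Markov's formula on the interval. The proof rests on an inequality for positive measures on a compact interval: the Gaussian rule of degree $2m+1$ of Berens, Schmid and Xu never exceeds the integral of a continuous symmetric function whose divided differences of order $2m+2$ in each variable are nonnegative.
\end{abstract}

\maketitle

\section{Introduction}\label{sec1}
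Two classical theorems describe the Gauss quadrature rule on $m+1$ nodes. The rule is exact up to degree $2m+1$, and by a formula of Markov its error on a smooth function is a fixed positive multiple of one value of the derivative of order $2m+2$ \cite{gau,mar}. The first theorem was carried over to symmetric functions of $n$ variables by Berens, Schmid and Xu \cite{bsx} (cf.\ also \cite{de:exact,xu}). In this note we carry over the second. Our main application concerns the unitary Jacobi densities
\begin{align}\label{rho}
\rho_\epsilon(\bxi):=\prod_{1\le j\le n}2^{\epsilon_++\epsilon_-}&(1+\epsilon_+\cos\xi_j)(1-\epsilon_-\cos\xi_j)\\
&\times\prod_{1\le j<k\le n}(\cos\xi_j-\cos\xi_k)^2\nonumber
\end{align}
on $[0,\pi]^n$, with $\epsilon_\pm\in\{0,1\}$. Up to normalization, these describe the eigenvalues of Haar distributed orthogonal and symplectic matrices \cite[Section 2.6]{for}.

Van Diejen and Emsiz \cite{de:jacobi} constructed a family of positive cubature rules for $\rho_\epsilon$ on $\binom{m+n}{n}$ nodes. Their main theorem says that the integral of
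\begin{equation}\label{R}
R_f(\bxi):=\frac{f(\cos\xi_1,\ldots,\cos\xi_n)}{\prod_{1\le r\le d}\prod_{1\le j\le n}(1-2a_r\cos\xi_j+a_r^2)}
\end{equation}
is reproduced exactly when $f$ is a symmetric polynomial of degree at most $\D$ in each variable. Here the $a_r$ lie in the open unit disc, nonreal ones occur in conjugate pairs, and $m+n$ is large enough in terms of the number of parameters. The degree $\D\le 2m+1$ depends on the rule, which is called Gaussian if $\D=2m+1$.

For every rule in this family we will find a remainder formula that holds for all sufficiently smooth real symmetric $f$, and that reduces to their theorem on polynomials of degree at most $\D$ in each variable. Let $\mathcal E(f)$ denote the integral minus the cubature sum, divided by the integral for $f=1$. For the Gaussian rules, with $d\le 2(m+n-1)+\epsilon_++\epsilon_-$, the formula reads
\begin{equation}\label{intro}
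\mathcal E(f)=\frac{\kappa}{4^{m+1}(2m+2)!}\,\frac{\partial^{2m+2}f}{\partial x_1^{2m+2}}(\bet)
\qquad\text{for some }\bet\in[-1,1]^n .
\end{equation}
The constant $\kappa$ does not depend on $f$ or $m$. It satisfies $0<\kappa\le2$, and $\kappa=1$ when $d<2(n-1)+\epsilon_++\epsilon_-$. Eq.~\eqref{intro} thus gives a sharp error bound that is uniform in the dimension and in the positions of the poles. It also gives the sign of the error whenever the derivative has a constant sign. For the other rules the remainder consists of two or three terms of the same kind.

Related rules with poles on other hyperplanes have been obtained from the Hall-Littlewood polynomials \cite{de:hl,die}; the results there again concern exact integration. Error estimates in terms of derivatives are available for product rules \cite{let} and for polyharmonic cubature \cite{kr}. We do not know of an earlier analog of Markov's formula for the rules of \cite{bsx,de:jacobi} with a squared Vandermonde factor in the density. Remark~\ref{rem:standard} compares Eq.~\eqref{intro} with what the standard estimates give.

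In Section~\ref{sec2} we work with an arbitrary positive measure on a compact interval. We characterize the functions whose integrals are always bounded from below by the Gaussian cubature sum, and we deduce a remainder formula for lifted positive quadrature rules. The usual proof of Markov's formula uses a polynomial minorant, which need not exist in several variables. We replace it by a maximum principle for a second order differential operator that acts on the masses of a discrete measure. Section~\ref{sec3} applies the outcome to the densities \eqref{rho}. The facts that we need about Jacobi matrices and about Bernstein-Szeg\H{o} weights are collected in Appendices~\ref{appA} and~\ref{appB}.

\section{Remainders of lifted quadrature rules}\label{sec2}
Let $J$ be a compact interval of positive length. By a measure we mean a finite positive Borel measure on $J$, and all functions on $J^n$ are real-valued. For a measure $\mu$ and a continuous symmetric function $f$ we put
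\begin{equation}\label{I}
I_\mu(f):=\frac1{n!}\int_{J^n}f(\bx)V(\bx)^2\,\dd\mu(x_1)\cdots\dd\mu(x_n),
\qquad V(\bx):=\prod_{j<k}(x_j-x_k).
\end{equation}
Let $h_l(\mu)$ be the minimum of $\int p^2\dd\mu$ over the monic polynomials $p$ of degree $l$. It is positive if and only if the support of $\mu$ has more than $l$ points. By Heine's formula \cite[Section 2.2]{sze}, the total mass $Z_n(\mu):=I_\mu(1)$ equals $h_0(\mu)\cdots h_{n-1}(\mu)$. We set $Z_0(\mu):=1$.

Suppose that the support of $\mu$ has at least $M$ points. The monic orthogonal polynomial $p=p_M$ then has simple zeros $y_1<\cdots<y_M$ in $J$. They carry the \emph{Gauss measure}
\[
\mu^{[M]}=\omega_1\delta_{y_1}+\cdots+\omega_M\delta_{y_M}\qquad(\omega_j>0),
\]
which is the only measure on $M$ points that has the same moments as $\mu$ up to order $2M-1$. The $y_j$ and $\omega_j$ are smooth functions of these moments, and $\int x^{2M}\dd(\mu-\mu^{[M]})=h_M(\mu)$. For $L\subset\{1,\ldots,M\}$ we write
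\[
\by_L:=(y_j)_{j\in L},\qquad W_L:=V(\by_L)^2\prod_{j\in L}\omega_j,\qquad r_L(x):=\prod_{j\notin L}(x-y_j).
\]
With $M=m+n$, the Gaussian cubature rule of \cite{bsx} is given by
\begin{equation}\label{gauss}
I_{\mu^{[M]}}(f)=\sum_{|L|=n}W_L\,f(\by_L).
\end{equation}
Let $\mathbb P^{(\D,n)}$ be the space of symmetric polynomials of degree at most $\D$ in each variable. The sum \eqref{gauss} equals $I_\mu(f)$ for $f\in\mathbb P^{(2m+1,n)}$, because $fV^2$ then has degree at most $2M-1$ in each variable.

For a monic polynomial $q$ with all its zeros in $J$, we denote by $[q]\phi$ the divided difference of $\phi$ at these zeros, counted with multiplicity. Its order is $k=\deg q-1$. Recall that $[q]\phi$ is a value of $\phi^{(k)}/k!$ if $\phi\in C^k(J)$, and that $[q\tilde q](\tilde q\phi)=[q]\phi$ (cf.\ e.g.\ \cite{boo}). We abbreviate
\begin{equation}\label{fk}
f_k:=\frac1{k!}\frac{\partial^kf}{\partial x_1^k},
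\end{equation}
and we let $\mathcal S^k$ be the space of continuous symmetric functions on $J^n$ for which $f_1,\ldots,f_k$ exist and are continuous. No mixed derivatives are required. A continuous symmetric $f$ is called \emph{separately $k$-convex} if, for all $x_2,\ldots,x_n\in J$, every divided difference of $f(\,\cdot\,,x_2,\ldots,x_n)$ at $k+1$ distinct points is nonnegative. For $f\in\mathcal S^k$ this means that $f_k\ge0$.

\begin{proposition}[Sign of the Gaussian Remainder]\label{sign:prp}
Let $m\ge0$, $n\ge1$ and $M=m+n$, and let $f$ be continuous and symmetric on $J^n$. The inequality
\begin{equation}\label{sign}
I_{\mu^{[M]}}(f)\le I_\mu(f)
\end{equation}
holds for all measures $\mu$ with at least $M$ points in their support if and only if $f$ is separately $(2m+2)$-convex.
\end{proposition}

When $\mu$ is discrete, $I_\mu(f)$ is an affine function of each single mass of $\mu$, since $V$ vanishes whenever two variables coincide. The cubature sum depends nonlinearly on the masses. The following identity controls this dependence.

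\begin{lemma}[Second Variation of the Cubature Sum]\label{var:lem}
Fix distinct points $t_1,\ldots,t_N\in J$ with $N>M=m+n$, and let $\mu_\bw:=\sum_lw_l\delta_{t_l}$ for $\bw\in(0,\infty)^N$. Let $p$, $y_j$, $W_Y$ and $r_Y$ refer to $\mu_\bw^{[M]}$. At any $\bw$ such that $p(t_l)\ne0$ for all $l$, one has for every symmetric polynomial $f$ that
\begin{equation}\label{var}
\sum_{1\le l\le N}\frac{w_l}{p(t_l)^2}\,\frac{\partial^2}{\partial w_l^2}I_{\mu_\bw^{[M]}}(f)
=2\sum_{|Y|=n-1}W_Y\sum_{j\notin Y}\bigl[(x-y_j)r_Y^2\bigr]\phi_Y ,
\end{equation}
where $\phi_Y(x):=f(x,\by_Y)$. The divided differences on the right have order $2m+2$.
\end{lemma}

\begin{proof}
The last assertion holds because $\deg r_Y=m+1$. For a fixed polynomial $q$ of degree at most $2M-1$, differentiation of $\sum_i\omega_iq(y_i)=\sum_lw_lq(t_l)$ gives
\[
\sum_{1\le i\le M}\Bigl(\frac{\partial\omega_i}{\partial w_l}\,q(y_i)+\omega_i\,q'(y_i)\frac{\partial y_i}{\partial w_l}\Bigr)=q(t_l).
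\]
We choose $q=p^2/(x-y_j)$, frozen at the given $\bw$, and obtain
\[
\frac{\partial y_j}{\partial w_l}=\frac{p(t_l)^2}{\omega_j\,p'(y_j)^2\,(t_l-y_j)} .
\]
Hence
\begin{align}\label{cov}
\sum_{1\le l\le N}\frac{w_l}{p(t_l)^2}\frac{\partial y_i}{\partial w_l}\frac{\partial y_j}{\partial w_l}
&=\frac{1}{\omega_i\omega_j\,p'(y_i)^2p'(y_j)^2}\int\frac{p(x)^2\,\dd\mu_\bw(x)}{(x-y_i)(x-y_j)}\\
&=\frac{\delta_{ij}}{\omega_j\,p'(y_j)^2},\nonumber
\end{align}
where the integrand is a polynomial of degree $2M-2$ and was integrated by the Gauss rule.

Let us call a linear functional of $f$ \emph{first order} if it is a linear combination of the values and first partial derivatives of $f$ at the nodes $\by_L$, $|L|=n$. We apply the chain rule to Eq.~\eqref{gauss}. By Eq.~\eqref{cov} all mixed second derivatives of $f$ drop out. Up to a first order functional, the left side of Eq.~\eqref{var} therefore equals
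\begin{equation}\label{top}
\sum_{|L|=n}\sum_{j\in L}\frac{W_L}{\omega_j\,p'(y_j)^2}\,\phi''_{L\setminus\{j\}}(y_j)
=\sum_{|Y|=n-1}W_Y\sum_{j\notin Y}\frac{\phi_Y''(y_j)}{r_Y'(y_j)^2}.
\end{equation}
Here we used that, for $L=Y\cup\{j\}$,
\[
W_L=W_Y\,\omega_j\prod_{i\in Y}(y_j-y_i)^2\quad\text{and}\quad p'(y_j)=r_Y'(y_j)\prod_{i\in Y}(y_j-y_i).
\]
On the other hand, $[(x-y_j)r_Y^2]\phi_Y$ is the sum of the residues of $\phi_Y/((x-y_j)r_Y^2)$. It thus equals $\phi_Y''(y_j)/(2r_Y'(y_j)^2)$ plus a combination of $\phi_Y(y_i)$ and $\phi_Y'(y_i)$ with $i\notin Y$. So the right side of Eq.~\eqref{var} also equals \eqref{top} up to a first order functional. We conclude that the difference $F(f)$ of the two sides is first order.

The functional $F$ vanishes on $\mathbb P^{(2m+1,n)}$. Indeed, on this space the divided differences are zero, while the cubature sum equals $I_{\mu_\bw}(f)$ for all $\bw$ and is therefore affine in each $w_l$.

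It remains to show that the values and first derivatives of any symmetric polynomial at all the nodes can be matched by an element of $\mathbb P^{(2m+1,n)}$. The polynomial $\ell_L(\bx):=r_L(x_1)\cdots r_L(x_n)$ belongs to $\mathbb P^{(m,n)}$, and it vanishes at $\by_{L'}$ precisely when $L'\ne L$. (Up to normalization it is a Lagrange polynomial of the type introduced by Chung and Yao \cite{cy}.) For $g\in\mathbb P^{(1,n)}$, the product $\ell_L^2g\in\mathbb P^{(2m+1,n)}$ thus vanishes together with its gradient at these other nodes. Its value and gradient at $\by_L$ can be prescribed freely, because $\mathbb P^{(1,n)}$ is spanned by $1$ and the elementary symmetric polynomials, whose Jacobian at $\by_L$ is $\pm V(\by_L)\ne0$. Summation over $L$ gives the required interpolant, so $F=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sign:prp}]
Suppose first that $f$ is separately $(2m+2)$-convex.

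\emph{Step 1: Reductions.} The tensor product Bernstein polynomials of $f$, with equal degrees in all variables, are symmetric and converge uniformly to $f$. Their derivatives of order $2m+2$ in $x_1$ are nonnegative on $J^n$, being nonnegative combinations of forward differences of $f$ of that order. After adding a small positive multiple of $\sum_jx_j^{2m+2}$, we may therefore assume that
\begin{equation}\label{strict}
f\text{ is a symmetric polynomial with }f_{2m+2}>0\text{ on }J^n .
\end{equation}
We may also assume that $\mu$ is a probability measure of finite support. Indeed, if the support is infinite, then replacing $\mu$ by $\mu^{[N]}$ with $N$ large changes neither side of \eqref{sign}.

Let $\mathcal J_N$ be the compact set of real symmetric tridiagonal $N\times N$ matrices with nonnegative off-diagonal entries and spectrum in $J$. Let $A^{[M]}$ denote the upper left $M\times M$ block of $A$. With the averages $\langle f\rangle_A$ of Appendix~\ref{appA}, the function
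\[
E(A):=\langle f\rangle_A-\langle f\rangle_{A^{[M]}}
\]
is continuous on $\mathcal J_N$. If $A$ is irreducible with spectral measure $\mu$, then by Eq.~\eqref{irr}
\begin{equation}\label{E}
E(A)=\bigl(I_\mu(f)-I_{\mu^{[M]}}(f)\bigr)/Z_n(\mu),
\end{equation}
and every probability measure on $N$ points arises in this way.

We keep $m$ fixed and prove by induction on $N$ that $E\ge0$ on $\mathcal J_N$, for all $n\geq 1$ with $m+n\le N$ and all $f$ obeying \eqref{strict}. If $N=M$ then $E=0$, which covers the start of the induction. So let $N>M$, and suppose that $E$ attains a negative minimum $-\theta$ at $A\in\mathcal J_N$.

\emph{Step 2: The minimizer is irreducible.} Suppose that $A=A'\oplus A''$ with $A'$ of size $k$, $1\le k<N$. We apply Eq.~\eqref{red}. If $k\ge M$, then $E(A)=E(A')$. If $n\le k<M$, then $E(A)=0$. If $k<n$, then
\[
E(A)=\langle\tilde f\rangle_{A''}-\langle\tilde f\rangle_{(A'')^{[M-k]}},
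\]
where $\tilde f$ arises from $f$ by fixing the last $k$ variables at the eigenvalues of $A'$. This function of $n-k$ variables again obeys \eqref{strict}, and $M-k=m+(n-k)$. By the induction hypothesis $E(A)\ge0$ in all three cases, which is a contradiction.

Hence $A$ is irreducible, with spectral measure $\mu_{\bw^*}=\sum_lw_l^*\delta_{t_l}$ on $N$ distinct points. We keep these points fixed and put
\[
\Psi(\bw):=I_{\mu_\bw}(f)-I_{\mu_\bw^{[M]}}(f)+\theta Z_n(\mu_\bw).
\]
This function is homogeneous of degree $n$. By Eq.~\eqref{E} it is nonnegative on $(0,\infty)^N$ and vanishes at $\bw^*$. Let $p$ be the monic orthogonal polynomial of degree $M$ for $\mu_{\bw^*}$.

\emph{Step 3: No point $t_l$ is a zero of $p$.} Suppose that $p(t_l)=0$. For $s\ge-w_l^*$ the measure $\mu_{\bw^*}+s\delta_{t_l}$ has at least $N-1\ge M$ points in its support, and $p$ is still its orthogonal polynomial. Its Gauss measure is therefore $\mu_{\bw^*}^{[M]}+s\delta_{t_l}$. It follows that $\Psi$ is affine in $s$ along this ray. Since $\Psi$ is nonnegative for $s>-w_l^*$ and zero at $s=0$, it vanishes along the whole ray. At $s=-w_l^*$ we obtain a measure on $N-1$ points for which the quotient in Eq.~\eqref{E} equals $-\theta$. This contradicts the induction hypothesis.

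\emph{Step 4: The maximum principle.} Lemma~\ref{var:lem} now applies at $\bw^*$. As $I_{\mu_\bw}(f)$ and $Z_n(\mu_\bw)$ are affine in each $w_l$, we find from \eqref{strict} that
\[
\sum_{1\le l\le N}\frac{w_l^*}{p(t_l)^2}\,\frac{\partial^2\Psi}{\partial w_l^2}(\bw^*)
=-2\sum_{|Y|=n-1}W_Y\sum_{j\notin Y}\bigl[(x-y_j)r_Y^2\bigr]\phi_Y<0 .
\]
This is impossible at an interior minimum. The induction is complete, and \eqref{sign} follows.

\emph{Step 5: The converse.} Suppose that $f$ is continuous and symmetric and satisfies \eqref{sign} for all $\mu$. The irreducible matrices are dense in $\mathcal J_N$, because this set is convex and contains such a matrix. So $E\ge0$ on $\mathcal J_N$ for all $N\ge M$. Take $A=\operatorname{diag}(x_2,\ldots,x_n)\oplus A''$. By Eq.~\eqref{red}, the function $\phi=f(\,\cdot\,,x_2,\ldots,x_n)$ satisfies $\int\phi\,\dd\mu\ge\int\phi\,\dd\mu^{[m+1]}$ for every finitely supported $\mu$ on at least $m+1$ points.

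The coefficients of a divided difference at $2m+3$ distinct points alternate in sign. It therefore has the form $\int\phi\,\dd(\mu_+-\mu_-)$, with measures $\mu_+$ on $m+2$ points and $\mu_-$ on $m+1$ points. It annihilates the polynomials of degree at most $2m+1$, so $\mu_-=\mu_+^{[m+1]}$. Hence the divided difference of $\phi$ is nonnegative.
\end{proof}

We now pass to an arbitrary positive quadrature rule $\nu$ for $\mu$, viewed as a measure. The sum $I_\nu(f)$ is the lifted cubature rule of \cite[Proposition 1]{de:jacobi}.

\begin{proposition}[Remainder of a Lifted Rule]\label{rem:prp}
Let $\D\ge0$ and $k=\lfloor\D/2\rfloor$. Let $\mu$ be a measure of infinite support, and let $\nu$ be a measure with the same moments up to order $\D+2n-2$. For each $f\in\mathcal S^{2k+2}$ there are $\bet,\bet',\bet''\in J^n$ such that
\begin{subequations}
\begin{equation}\label{rem:a}
\frac{I_\mu(f)-I_\nu(f)}{Z_{n-1}(\mu)}
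=h_{k+n}(\mu)f_{2k+2}(\bet)-h_{k+n}(\nu)f_{2k+2}(\bet')+b\,f_{2k+1}(\bet''),
\end{equation}
where $b:=\int x^{2k+2n-1}\dd(\mu-\nu)$, so $b=0$ if $\D$ is odd. In particular, for $m\geq 0$ and $f\in\mathcal S^{2m+2}$ there is an $\bet\in J^n$ such that
\begin{equation}\label{rem:b}
I_\mu(f)-I_{\mu^{[m+n]}}(f)=Z_{n-1}(\mu)\,h_{m+n}(\mu)\,f_{2m+2}(\bet).
\end{equation}
\end{subequations}
\end{proposition}

\begin{proof}
We first prove Eq.~\eqref{rem:b}, assuming only that the support of $\mu$ has at least $M=m+n$ points. Let $g(\bx):=\sum_jx_j^{2m+2}$, so $g_{2m+2}=1$. In Eq.~\eqref{I} we may replace $g$ by $nx_1^{2m+2}$. The polynomial $x_1^{2m+2}V(\bx)^2$ has degree $2M$ in $x_1$, with leading coefficient $V(x_2,\ldots,x_n)^2$, and degree below $2M$ in the other variables. Hence
\[
I_\mu(g)-I_{\mu^{[M]}}(g)=Z_{n-1}(\mu)h_M(\mu).
\]
Let $\alpha$ and $\beta$ be the minimum and the maximum of $f_{2m+2}$ on $J^n$. Proposition~\ref{sign:prp} applies to $f-\alpha g$ and to $\beta g-f$. So the left side of Eq.~\eqref{rem:b} lies between $\alpha Z_{n-1}(\mu)h_M(\mu)$ and $\beta Z_{n-1}(\mu)h_M(\mu)$, and the intermediate value theorem provides $\bet$.

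For Eq.~\eqref{rem:a} we put $M=k+n$. The moments of $\mu$ and $\nu$ agree up to order $2M-2$. Thus $Z_{n-1}(\nu)=Z_{n-1}(\mu)$ and $h_{M-1}(\nu)>0$, so that $\nu^{[M]}$ exists. Eq.~\eqref{rem:b} with $m=k$, applied to $\mu$ and to $\nu$, accounts for the first two terms. It remains to show that
\begin{equation}\label{quasi}
I_{\mu^{[M]}}(f)-I_{\nu^{[M]}}(f)=Z_{n-1}(\mu)\,b\,f_{2k+1}(\bet'').
\end{equation}
Let $\gamma_s:=(s\mu+(1-s)\nu)^{[M]}$ for $0\le s\le1$, and let $p$, $W_Y$, $r_Y$ and $\phi_Y$ refer to $\gamma_s$. For $\phi\in C^1(J)$ one has
\[
\frac{\dd}{\dd s}\int\phi\,\dd\gamma_s=b\,[p^2]\phi .
\]
Indeed, both sides depend only on the values and first derivatives of $\phi$ at the zeros of $p$, and they agree on the polynomials of degree at most $2M-1$. By symmetry $f$ is of class $C^1$, so the product rule gives
\[
\frac{\dd}{\dd s}I_{\gamma_s}(f)
=b\sum_{|Y|=n-1}W_Y\,[p^2]\bigl((p/r_Y)^2\phi_Y\bigr)
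=b\sum_{|Y|=n-1}W_Y\,[r_Y^2]\phi_Y .
\]
Each $[r_Y^2]\phi_Y$ is a value of $f_{2k+1}$. The weights $W_Y$ are positive and sum to $Z_{n-1}(\gamma_s)=Z_{n-1}(\mu)$. Integration over $s$ and the intermediate value theorem now yield Eq.~\eqref{quasi}.
\end{proof}

For $n=1$, Eq.~\eqref{rem:b} is Markov's formula \cite{mar}. In that case \eqref{sign} holds for smooth $f$ because the Hermite interpolant lies below $f$. This argument is unavailable already for $n=2$ and $m=0$. Take an even measure of infinite support on $[-1,1]$, so that the only node is $(-y,y)$ with $0<y<1$. The function $f=(x_1+x_2)^2-x_1^2x_2^2$ is convex in each variable. On the line $(-x,x)$ it is a strictly concave function of $x^2$, whereas the elements of $\mathbb P^{(1,2)}$ are affine in $x^2$. So none of them touches $f$ from below at the node.

For $m=0$, Proposition~\ref{sign:prp} is an inequality of Jensen type. If $f$ is continuous, symmetric and convex in each variable separately, then its ensemble average $I_\mu(f)/Z_n(\mu)$ is at least its value at the zeros of $p_n$. Two special cases follow from known inequalities for compressions of Hermitian matrices (cf.\ \cite{bl}): the sums $\sum_jg(x_j)$ with $g$ convex, and the products $\prod_jg(x_j)$ with $g$ nonnegative, convex and monotone.

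\section{Remainder formula for unitary Jacobi ensembles}\label{sec3}
We take $J=[-1,1]$ and recall the rules of \cite{de:quad,de:jacobi}. Fix $m\ge0$, $n\ge1$ and $\epsilon_\pm,\tilde\epsilon_\pm\in\{0,1\}$. Let $a_1,\ldots,a_d$ and $\tilde a_1,\ldots,\tilde a_{\tilde d}$ be two lists of points of the open unit disc, each invariant under complex conjugation (with multiplicities). Put $d_\epsilon:=\frac12(d-\epsilon_+-\epsilon_-)$ and $\tilde d_{\tilde\epsilon}:=\frac12(\tilde d-\tilde\epsilon_+-\tilde\epsilon_-)$. We assume that
\begin{subequations}
\begin{equation}\label{cond}
\K:=2(m+n-1-d_\epsilon-\tilde d_{\tilde\epsilon})\ge2
\quad\text{and}\quad
\D:=2(m-\tilde d_{\tilde\epsilon})-1\ge0 .
\end{equation}
The first inequality follows from the hypothesis $m+n-1>\lceil d_\epsilon\rceil+\lceil\tilde d_{\tilde\epsilon}\rceil$ of \cite[Theorem 2]{de:jacobi}. The second only says that the space of polynomials in that theorem is nonzero. With $u_a(t):=(1-a^2)/(1-2a\cos t+a^2)$, the function
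\begin{equation}\label{Phi}
\Phi(\xi):=\K\xi+\int_0^\xi\Bigl(\sum_{1\le r\le d}u_{a_r}(t)+\sum_{1\le r\le\tilde d}u_{\tilde a_r}(t)\Bigr)\dd t
\end{equation}
is real and has a positive derivative. For $0\le l<m+n$ one defines $\zeta_l\in[0,\pi]$ and $\Delta_l>0$ by
\begin{equation}\label{nodes}
\Phi(\zeta_l)=\pi(2l+\epsilon_-+\tilde\epsilon_-),\qquad
\Delta_l:=\begin{cases}1/\Phi'(\zeta_l)&\text{if }0<\zeta_l<\pi,\\[2pt] 1/(2\Phi'(\zeta_l))&\text{if }\zeta_l\in\{0,\pi\}.\end{cases}
\end{equation}
\end{subequations}
For $R_f$ as in Eq.~\eqref{R}, the integral and the cubature sum are
\begin{subequations}
\begin{align}
\mathcal I(f)&:=\frac1{(2\pi)^n\,n!}\int_{[0,\pi]^n}R_f(\bxi)\rho_\epsilon(\bxi)\,\dd\xi_1\cdots\dd\xi_n,\\
\mathcal Q(f)&:=\sum_{m\ge\lambda_1\ge\cdots\ge\lambda_n\ge0}R_f(\bxi_\lambda)\rho_\epsilon(\bxi_\lambda)\prod_{1\le j\le n}\Delta_{\lambda_j+n-j},
\end{align}
\end{subequations}
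where $\bxi_\lambda:=(\zeta_{\lambda_1+n-1},\zeta_{\lambda_2+n-2},\ldots,\zeta_{\lambda_n})$. The normalized remainder is
\[
\mathcal E(f):=\bigl(\mathcal I(f)-\mathcal Q(f)\bigr)/\mathcal I(1).
\]

Three real constants enter our formula. Let $Z_n$ be the value of $\mathcal I(1)$ in $n$ variables, with $Z_0=1$, and put $\kappa:=4^{1-n}Z_{n-1}/Z_n$. The other two are the first Taylor coefficients of
\begin{equation}\label{T}
T(z):=(-1)^{1+\tilde\epsilon_-}\prod_{1\le r\le\tilde d}\frac{z-\tilde a_r}{1-\tilde a_rz}=\tau_0+\tau_1z+O(z^2).
\end{equation}

\begin{theorem}[Remainder Formula for Unitary Jacobi Ensembles]\label{main:thm}
Let the parameters be as above and subject to \eqref{cond}. Then $0<\kappa\le2$, and $\kappa=1$ if $n-1>d_\epsilon$. In the notation \eqref{fk}, the following identities hold for suitable points $\bet,\bet',\bet''\in[-1,1]^n$ depending on $f$.
\begin{subequations}

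\smallskip\noindent
\textup{(i)} If $\tilde d=0$ and $\tilde\epsilon_\pm=1$, so that $\D=2m+1$, then for $f\in\mathcal S^{2m+2}$
\begin{equation}\label{main:a}
\mathcal E(f)=\frac{\kappa}{4^{m+1}}\,f_{2m+2}(\bet).
\end{equation}
Moreover, $\mathcal Q(f)\le\mathcal I(f)$ for every separately $(2m+2)$-convex $f$.

\smallskip\noindent
\textup{(ii)} If $\D$ is odd, then for $f\in\mathcal S^{\D+1}$
\begin{equation}\label{main:b}
\mathcal E(f)=\frac{\kappa}{2^{\D+1}}\Bigl(f_{\D+1}(\bet)-(1-\tau_0)f_{\D+1}(\bet')\Bigr).
\end{equation}

\smallskip\noindent
\textup{(iii)} If $\D$ is even, then for $f\in\mathcal S^{\D+2}$
\begin{equation}\label{main:c}
\mathcal E(f)=\frac{\kappa}{2^{\D+2}}\Bigl(f_{\D+2}(\bet)-(1-\tau_0^2-\tau_1)f_{\D+2}(\bet')+2\tau_0f_{\D+1}(\bet'')\Bigr).
\end{equation}
\end{subequations}
\end{theorem}

\begin{proof}
Let
\begin{subequations}
\begin{equation}\label{c}
c(z):=\frac{\prod_{1\le r\le d}(1-a_rz)}{(1+\epsilon_+z)(1-\epsilon_-z)},
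\end{equation}
and define measures $\mu$ and $\nu$ on $[-1,1]$ by
\begin{equation}\label{munu}
\int\phi\,\dd\mu=\frac1{2\pi}\int_0^\pi\frac{\phi(\cos\xi)}{|c(e^{i\xi})|^2}\,\dd\xi,\qquad
\int\phi\,\dd\nu=\sum_{0\le l<m+n}\frac{\phi(\cos\zeta_l)}{|c(e^{i\zeta_l})|^2}\,\Delta_l .
\end{equation}
\end{subequations}
Then $\mathcal I=I_\mu$, $\mathcal Q=I_\nu$ and $\kappa=4^{1-n}/h_{n-1}(\mu)$. The assertions about $\kappa$ follow from Eq.~\eqref{hmu} in Appendix~\ref{appB}.

Put $k=\lfloor\D/2\rfloor$. It is shown in the same appendix that the moments of $\mu$ and $\nu$ agree up to order $\D+2n-2$, that $h_{k+n}(\mu)=4^{-k-n}$, and that
\begin{equation}\label{consts}
4^{k+n}\bigl(h_{k+n}(\nu),\,b\bigr)=
\begin{cases}(1-\tau_0,\ 0)&\text{if $\D$ is odd},\\ (1-\tau_0^2-\tau_1,\ 2\tau_0)&\text{if $\D$ is even}.\end{cases}
\end{equation}
We insert these values in Eq.~\eqref{rem:a} and multiply by $Z_{n-1}/Z_n=4^{n-1}\kappa$. This gives (ii) and (iii). In case (i) we have $\tau_0=1$, so Eq.~\eqref{main:a} is a special case of Eq.~\eqref{main:b}. In this case $\nu=\mu^{[m+n]}$, so the inequality follows from Proposition~\ref{sign:prp}.
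\end{proof}

\begin{remark}
For $f\in\mathbb P^{(\D,n)}$ all derivatives in Theorem~\ref{main:thm} vanish, and we recover \cite[Theorem 2]{de:jacobi}. For $f=\sum_jx_j^{\D+1}$ we obtain $\mathcal E(f)=\kappa\tau_02^{-\D-1}$. Since $|\tau_0|=\prod_r|\tilde a_r|$, the degree $\D$ cannot be raised when all $\tilde a_r$ are nonzero.

Let $\|\cdot\|$ be the maximum norm on $[-1,1]^n$. For the Gaussian rules one has
\begin{equation}\label{bound}
|\mathcal E(f)|\le\kappa\,4^{-m-1}\|f_{2m+2}\|,
\end{equation}
with equality for $f=\sum_jx_j^{2m+2}$. In general $|\tau_0|\le1$, and $|\tau_1|\le1-\tau_0^2$ by the Schwarz-Pick lemma. Hence, for all parameters obeying \eqref{cond},
\[
2^{\D}|\mathcal E(f)|\le\begin{cases}3\|f_{\D+1}\|&\text{if $\D$ is odd},\\ \|f_{\D+1}\|+\frac32\|f_{\D+2}\|&\text{if $\D$ is even}.\end{cases}
\]
We do not claim that these last two bounds are sharp.
\end{remark}

\begin{remark}\label{rem:standard}
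There are two standard ways to estimate the error of the Gaussian rule, and neither gives \eqref{bound}. One may regard it as a product rule applied to $fV^2$ and use the bounds for such rules (cf.\ \cite{let}). Markov's formula in each variable then involves the derivatives of $fV^2$ of order $2m+2n$.

Alternatively, positivity and exactness give $|\mathcal E(f)|\le2\operatorname{dist}(f,\mathbb P^{(2m+1,n)})$ in the maximum norm. This bound is not uniform in $n$. To see this, split the divided difference at the $2m+3$ extremal points of the Chebyshev polynomial of degree $2m+2$ into its positive and negative parts, and normalize these to probability measures $\mu_\pm$. The signed measure $\mu_+^{\otimes n}-\mu_-^{\otimes n}$ has total variation $2$ and annihilates $\mathbb P^{(2m+1,n)}$. It takes the value $n4^{-m}$ on $f=\sum_jx_j^{2m+2}$. For this $f$ the standard bound thus exceeds the true error by a factor of at least $2n$.
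\end{remark}

\begin{remark}
For a function of the trace, $f(\bx)=\phi(x_1+\cdots+x_n)$ with $\phi\in C^{2m+2}(\mathbb R)$, the Gaussian rules of Theorem~\ref{main:thm} satisfy
\[
|\mathcal E(f)|\le\frac{2\sup|\phi^{(2m+2)}|}{4^{m+1}(2m+2)!}
\]
in every dimension, with $\binom{m+n}{n}\le(n+1)^m$ nodes.

If instead $f$ is separately $2k$-convex for all $k\ge1$, then the Gaussian cubature sums are nondecreasing in $m$. This follows by applying \eqref{sign} to $\mu^{[m+n+1]}$. An example is $f=\prod_jg(x_j)$, where $g$ and all its derivatives of even order are nonnegative. By Andr\'eief's formula (cf.\ \cite[Appendix A]{de:jacobi}) one then has $\mathcal I(f)=\det[\int x^{i+j}g\,\dd\mu]_{0\le i,j<n}$, so the cubature sums approach this Hankel determinant monotonically from below.
\end{remark}

\begin{remark}
On the interval, the Radau and Lobatto rules also have a remainder that consists of a single term. This property does not survive the lifting. More precisely, let $n\ge2$, and suppose that $\D$ is even or that $\tau_0\le0$. Then there is no constant $C$ such that $\mathcal E(f)$ is a value of $Cf_{\D+1}$ for all $f\in\mathcal S^{\D+1}$.

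Indeed, choose $t<1$ so close to $1$ that each of $(t,1]$ and $[-1,-t)$ contains at most one of the points $\cos\zeta_l$. The functions
\[
f^\pm(\bx):=\prod_{1\le j\le n}\max(\pm x_j-t,0)^{\D+2}
\]
vanish at all cubature nodes, so $\mathcal E(f^\pm)>0$. As $f^+_{\D+1}\ge0$, this forces $C>0$. If $\D$ is even, then $f^-_{\D+1}\le0$ forces $C<0$. If $\tau_0\le0$, then $f=\sum_jx_j^{\D+1}$ forces $C\le0$.
\end{remark}

\begin{remark}
Eq.~\eqref{rem:b} applies to any weight on a compact interval. In particular it covers arbitrary Jacobi exponents greater than $-1$ and any number of poles off the interval. The nodes are then the Gauss nodes of that weight, and $h_{m+n}(\mu)/h_{n-1}(\mu)$ takes the place of $\kappa4^{-m-1}$.

Now let $\mu$ be a positive measure on $\mathbb R$ with infinite support and finite moments. Suppose that $f$ belongs to $\mathcal S^{2m+2}$ on every cube $[-t,t]^n$ and that $I_\mu(|f|)<\infty$. We restrict $\mu$ to $[-t,t]$ and let $t\to\infty$. Since the Gauss measure depends continuously on the moments, we obtain
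\[
\inf_{\mathbb R^n}f_{2m+2}\le\frac{I_\mu(f)-I_{\mu^{[m+n]}}(f)}{Z_{n-1}(\mu)h_{m+n}(\mu)}\le\sup_{\mathbb R^n}f_{2m+2}.
\]
This includes the rules for the Gaussian and Laguerre unitary ensembles in \cite[Section 5]{de:exact}.
\end{remark}

\appendix

\section{Ensemble averages and Jacobi matrices}\label{appA}
Let $A$ be a real symmetric $N\times N$ matrix with eigenvalues $t_1,\ldots,t_N\in J$, and let $U$ be an orthogonal matrix whose columns are corresponding eigenvectors. For $1\le n\le N$ and a continuous symmetric function $f$ on $J^n$, we define
\begin{equation}\label{avg}
\langle f\rangle_A:=\sum_{1\le l_1<\cdots<l_n\le N}\bigl(\det[U_{i,l_j}]_{1\le i,j\le n}\bigr)^2f(t_{l_1},\ldots,t_{l_n}).
\end{equation}
Let $\Omega\in(\mathbb R^N)^{\otimes n}$ be the unit vector obtained by antisymmetrizing the tensor product of the first $n$ standard basis vectors, and let $A_j$ act as $A$ on the $j$th factor. Expansion of $\Omega$ in products of eigenvectors shows that
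\[
\langle f\rangle_A=\bigl(\Omega,f(A_1,\ldots,A_n)\Omega\bigr).
\]
So $\langle f\rangle_A$ does not depend on the choice of $U$, and $|\langle f\rangle_A|\le\max_{J^n}|f|$. If $f$ is a polynomial, then $\langle f\rangle_A$ is a polynomial in the entries of $A$. By uniform approximation it is continuous in $A$ for every continuous $f$. Note that the spectrum of a block $A^{[M]}$ again lies in $J$.

A matrix $A\in\mathcal J_N$ is irreducible if all entries $A_{k,k+1}$ are positive. We use the following classical facts \cite{gau,gw}. The spectral measure $\mu=\sum_lU_{1,l}^2\delta_{t_l}$ sets up a bijection between the irreducible matrices in $\mathcal J_N$ and the probability measures on exactly $N$ points of $J$. The spectral measure of $A^{[M]}$ is $\mu^{[M]}$. Moreover, $U_{i,l}=U_{1,l}\,p_{i-1}(t_l)/\sqrt{h_{i-1}(\mu)}$. The determinants in Eq.~\eqref{avg} are therefore multiples of Vandermonde determinants, and for $n\le M\le N$ we obtain
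\begin{equation}\label{irr}
\langle f\rangle_A=I_\mu(f)/Z_n(\mu),\qquad
\langle f\rangle_{A^{[M]}}=I_{\mu^{[M]}}(f)/Z_n(\mu).
\end{equation}

The reducible matrices serve to compactify this set of measures, a device familiar from the study of isospectral Jacobi matrices \cite{tom}. Let $A=A'\oplus A''$, where $A'$ has size $k$ and eigenvalues $t_1,\ldots,t_k$. We choose $U$ block diagonal. If $k\ge n$, then only the terms with $l_n\le k$ contribute to Eq.~\eqref{avg}. If $k<n$, then only the terms with $(l_1,\ldots,l_k)=(1,\ldots,k)$ contribute, and the first block of $U$ has determinant $\pm1$. Hence
\begin{equation}\label{red}
\langle f\rangle_{A'\oplus A''}=
\begin{cases}\langle f\rangle_{A'}&\text{if }k\ge n,\\ \langle f(\,\cdot\,,t_1,\ldots,t_k)\rangle_{A''}&\text{if }k<n,\end{cases}
\end{equation}
where the last average refers to $n-k$ variables.

\section{The Bernstein-Szeg\H{o} constants}\label{appB}
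Let $\mu$ and $\nu$ be given by Eqs.~\eqref{c}, \eqref{munu}, and write $x=\frac12(z+z^{-1})$. For nonnegative integers $l>d_\epsilon$, the orthonormal polynomial of degree $l$ for $\mu$ is
\begin{equation}\label{BS}
P_l(x)=z^{-l}c(z)+z^lc(1/z)=z^{-l}c(z)\bigl(1+O(z^{2l-2d_\epsilon})\bigr)\qquad(z\to0);
\end{equation}
see \cite[Section 2.6]{sze} and \cite[Section 6]{de:exact}. Its leading coefficient is $2^l$. For arbitrary $l\ge0$, the function $(2z)^lp_l(x)/c(z)$ is holomorphic on the closed unit disc and equals $1$ at $z=0$. Its mean square on the unit circle, which is $2\cdot4^lh_l(\mu)$, is therefore at least $1$. Thus
\begin{equation}\label{hmu}
h_l(\mu)\ge\tfrac12\,4^{-l}\quad\text{for all }l\ge0,\qquad h_l(\mu)=4^{-l}\quad\text{if }l>d_\epsilon .
\end{equation}

Next we compute the error of $\nu$ on polynomials. Consider the finite Blaschke product
\begin{align*}
B(z)&:=(-1)^{\epsilon_-+\tilde\epsilon_-}z^{\K}\prod_{1\le r\le d}\frac{z-a_r}{1-a_rz}\prod_{1\le r\le\tilde d}\frac{z-\tilde a_r}{1-\tilde a_rz}\\
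&\phantom{:}=-z^{\D+2n-1}\,T(z)\,\frac{c(1/z)}{c(z)},
\end{align*}
where we used that $\K+2d_\epsilon=\D+2n-1$. One has $B(1/z)=1/B(z)$, and logarithmic differentiation shows that $B(e^{i\xi})=(-1)^{\epsilon_-+\tilde\epsilon_-}e^{i\Phi(\xi)}$. Furthermore,
\[
\Phi(\pi)=\pi(\K+d+\tilde d)=\pi(2m+2n-2+\epsilon_++\epsilon_-+\tilde\epsilon_++\tilde\epsilon_-).
\]
The zeros of $B-1$ are therefore simple. They are the points $e^{\pm i\zeta_l}$, together with $z=1$ if $\epsilon_-=\tilde\epsilon_-=1$ and $z=-1$ if $\epsilon_+=\tilde\epsilon_+=1$.

For a polynomial $\phi$, put $H(z):=\phi(x)/(c(z)c(1/z))$. This function is invariant under $z\mapsto1/z$, and it vanishes at the additional zeros $z=\pm1$ when they occur. The residue of $H/(z(B-1))$ at $e^{\pm i\zeta_l}$ is $H(e^{i\zeta_l})/\Phi'(\zeta_l)$. For $\varrho<1$ close to $1$, the residue theorem and the substitution $z\mapsto1/z$ on the outer circle give
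\[
2\int\phi\,\dd\nu=\frac1{2\pi i}\Bigl(\oint_{|z|=1/\varrho}-\oint_{|z|=\varrho}\Bigr)\frac{H}{B-1}\frac{\dd z}z
=\frac1{2\pi i}\oint_{|z|=\varrho}H\,\frac{1+B}{1-B}\,\frac{\dd z}z .
\]
On the other hand, $2\int\phi\,\dd\mu=\frac1{2\pi i}\oint_{|z|=\varrho}H\,\dd z/z$. We subtract, and observe that $HB/(1-B)$ is holomorphic for $0<|z|<1$. This yields
\begin{equation}\label{CT}
\int\phi\,\dd(\mu-\nu)=\operatorname{CT}\left(\frac{\phi(x)\,z^{\D+2n-1}\,T(z)}{c(z)^2\,(1-B(z))}\right),
\end{equation}
where $\operatorname{CT}$ is the constant term of the Laurent expansion at $z=0$. Here $c(0)=1$, and $B(z)=O(z^2)$ by \eqref{cond}. So the expression \eqref{CT} vanishes if $\deg\phi\le\D+2n-2$, which is the quadrature rule of \cite[Theorem 5]{de:quad}. It equals $\tau_0$ if $\phi$ has leading term $(2x)^{\D+2n-1}$.

Finally, let $l=\lfloor\D/2\rfloor+n$. If $\D$ is odd, then $2l=\D+2n-1=\K+2d_\epsilon$, so $l>d_\epsilon$ and $h_l(\mu)=4^{-l}$. The polynomial $P_l$ is orthogonal to all lower degrees with respect to $\nu$ as well, and $\int P_l^2\dd\nu=1-\tau_0$. This is the first case of Eq.~\eqref{consts}.

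If $\D$ is even, then $2l-1=\D+2n-1=\K+2d_\epsilon$. So $l-1>d_\epsilon$, $h_l(\mu)=4^{-l}$ and $b=2^{1-2l}\tau_0$. Eqs.~\eqref{BS} and \eqref{CT} give
\[
\int P_{l-1}^2\,\dd\nu=1,\qquad\int P_lP_{l-1}\,\dd\nu=-\tau_0,\qquad\int P_l^2\,\dd\nu=1-\tau_1 .
\]
With respect to $\nu$, both $P_l$ and $P_{l-1}$ are orthogonal to the polynomials of degree at most $l-2$. Hence $P_l+\tau_0P_{l-1}$ is orthogonal to all lower degrees, and its squared norm is $4^lh_l(\nu)=1-\tau_0^2-\tau_1$. This is the second case of Eq.~\eqref{consts}.

\end{document}
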